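# On the limit cycles of TCP under Shortest Queue First scheduling: buffer size and tie breaking in a fluid model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest Queue First (SQF) scheduling with longest queue drop makes TCP flows take turns on a link. In a fluid model with constant round trip times (RTTs) and instantaneous loss detection, Carofiglio and Muscariello found a two-flow limit cycle with throughputs proportional to the squared RTTs. They stated the same law for $N$ flows without proof. We solve this model from every initial state in two regimes. We assume that ties between shortest queues are broken rather than shared, and that bandwidth-delay products are at least $\max(10,\sqrt{10\ln N})$ packets.

For two flows and any buffer size, there is a unique, globally attracting limit cycle. On fast links, its RTT bias is reversed for a wide range of buffer sizes. For $N$ flows and a buffer above an explicit threshold, we classify all limit cycles, of which there are infinitely many when $N\ge3$. The squared-RTT law then holds, up to an exponentially small error, if ties are broken in round robin. It fails for $N\ge 3$ if ties go to the slowest sender: for RTTs that are separated but not exponentially far apart, the flow with the smallest RTT ends up taking every second turn.

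## 1 Introduction

### 1.1 Congestion control and SQF scheduling

An SQF router keeps one virtual queue per flow in a shared memory. It serves the shortest nonempty queue and, when the memory is full, drops from the longest one. Smooth traffic thus gets priority without being marked.

Long-lived TCP flows oscillate under this policy. The flow in service speeds up until its queue catches up with the others, and then gives way. Bandwidth sharing depends on how long a turn lasts, on who gets the next one, and on who uses the link when the favored queue is empty.

### 1.2 Previous models

The closest work is that of Carofiglio and Muscariello [1], whose model we use. Their Lemma 5.1 and Corollary 5.3 concern two flows with RTTs $R_1,R_2$ on a link of capacity $C$. They state that there is a unique limit cycle, in which flow $k$ accelerates from rate $0$ to $2C$ in a time $2CR_k^2$, and that
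$$\overline X_k=C\,\frac{R_k^2}{\sum_jR_j^2}.\tag{1}$$
Section 6.1 of [1] asserts (1) for $N$ flows without proof. Three points remain unsettled.

- The stated cycle has a negative queue when the buffer holds fewer than $(CR_k)^2$ packets.
- The rates at the start of a turn do not converge to zero, as we show below, so that cycle is only an approximation.
- With three or more flows, several queues compete for the server at each handover.

Later analyses of SQF concern traffic without congestion control. Guillemin and Simonian [2] treat two queues with Poisson input. Atar and Cohen [3] obtain a heavy traffic limit for $N$ queues, and observe by simulation that it is sensitive to tie breaking. The interaction of TCP with switch schedulers is studied in [4, 5]. We know of no earlier convergence proof for TCP under SQF with $N\ge3$, or with queues that run empty.

We take from [1] the plan of proving saturation and then following the rates between times when the queues are equal. The error-function solution of a two-flow turn also comes from there. Contracting return maps are a classical tool for switched servers [6].

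### 1.3 Contribution

Sec. 2 specifies the model at ties and at empty queues, and states the window condition (W) and the buffer condition (B). For solutions that break ties, and under (W), we prove the following.

- **Two flows, any buffer** (Sec. 3). There is a unique, globally attracting cycle, whose throughputs we compute. As $C\to\infty$ with $\ln C\ll B\ll C^2$, the two shares in (1) are exchanged.
- **$N$ flows, under (B)** (Sec. 4.1). Limit cycles correspond one to one to periodic service orders that include every flow. Round robin yields (1) with an exponentially small error.
- **Ties given to the slowest sender** (Sec. 4.2). Under (B) and two further conditions on the RTTs, the weight of the smallest RTT in (1) is multiplied by $N-1$.

Sec. 5 evaluates the formulas, and Sec. 6 discusses their scope.

## 2 Fluid model

### 2.1 Assumptions

There are $N\ge2$ flows, a link of $C$ packets per second, and a memory of $B>0$ packets. As in [1, Sec. 5], the RTTs $R_k$ are constant and losses are detected at once.

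We measure time in units of $1/C$ and rates in units of $C$. Flow $k$ has sending rate $a_k$, departure rate $d_k$, loss rate $l_k$ and queue $Q_k$. We write $Q=\sum_kQ_k$ and
$$m_k=(CR_k)^2,\quad m=\min_km_k,\quad b=\frac BN,\quad q_k=Q_k-b,\quad \varepsilon=\frac{e^{-m/4}}{\sqrt m}.$$
The following conditions are imposed only where stated:
$$\textbf{(W)}\quad m\ge\max(100,\,10\ln N),\qquad\qquad \textbf{(B)}\quad B\ge \tfrac N2\max_km_k .$$

### 2.2 Source equations

In these units, equations (6) and (3) of [1] read
$$\dot a_k=\frac{\mathbf 1_{\{Q=0\}}+d_k\mathbf 1_{\{Q>0\}}}{m_k}-\frac{a_kl_k}2,\qquad \dot Q_k=a_k-d_k-l_k .\tag{2}$$
The loss rate can be eliminated. When $Q>0$,
$$\frac d{dt}\Big(\ln a_k-\frac{Q_k}2\Big)=\frac{d_k}{m_ka_k}+\frac{d_k-a_k}2 .\tag{3}$$
In particular, while flow $k$ is not served,
$$\frac d{dt}\,\frac{e^{q_k/2}}{a_k}=\frac12e^{q_k/2}.\tag{4}$$

### 2.3 Queue discipline

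A *solution* consists of locally Lipschitz functions $a_k>0$ and $Q_k\ge0$, with $Q\le B$, and measurable $d_k,l_k\ge0$. Almost everywhere (a.e.), they satisfy (2) and the following rules.

- *Work conservation:* $\sum_kd_k\le1$, with equality if $Q>0$.
- *SQF:* $d_k=0$ if $0<Q_j<Q_k$ for some $j$.
- *Longest queue drop:* $l_k=0$ unless $Q=B$ and $Q_k=\max_jQ_j$.

A queue that stays empty is thus served at its input rate and leaves the remaining capacity to the others, as in [1, Sec. 6.2].

A solution is *regular* if, for a.e. sufficiently large $t$, either the shortest queue is unique or all the $a_k$ are at least $1$. In the latter case no choice of service can shorten a queue. We make no assumption on how ties are broken. Appendix C shows that regular solutions exist from every initial state when (W) holds and either $N=2$ or (B) holds.

**Observation 2.1.** Some such condition is necessary. Sharing service and losses in proportion to the rates would freeze equal queues in a full buffer. The SQF analysis of [1] also excludes this, by passing the server to the other flow.

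A *meeting time* is a time at which $Q_k=b$ for all $k$. A *phase* is a bounded component of the complement of the set of meeting times. Convergence to a cycle means convergence of the states at successive meeting times. Cycles that differ by a time shift are identified.

We will use the function
$$G_k(y)=\frac12\int_0^{2m_ky}\exp\Big(\frac{yt}2-\frac{t^2}{4m_k}\Big)dt=\sqrt{\pi m_k}\;e^{m_ky^2/4}\operatorname{erf}\Big(\frac{y\sqrt{m_k}}2\Big).$$
For $m_k\ge100$ and $y\ge3/4$,
$$G_k(y)\ge1.77\sqrt{m_k}\,e^{m_ky^2/4}.\tag{5}$$

## 3 Analytical results

### 3.1 Transient regime

**Lemma 3.1.** *Let $m\ge6$, and assume $N=2$ or (B). After a finite time, every regular solution has the following properties.*

*(a) $Q=B$ and $\sum_ka_k>1$, and meeting times are unbounded.*

*(b) In each phase a single flow $k$, the owner, has $Q_k<b$. Its starting rate $u$ is below $1$. Put*
$$x=1-u,\qquad y=\min\big(x,\sqrt{2b/m_k}\big),\qquad v=1-\sqrt{x^2-y^2}.\tag{6}$$
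*The rate $a_k$ rises from $u$ to $v$ with $d_k=1$, then from $v$ to $1$ with $Q_k=0$ and $d_k=a_k$, and finally from $1$ to $1+y$ with $d_k=1$.*

*(c) Call a phase long if $u\le3/4$. Long phases occur at arbitrarily late times.*

*(d) If, at a meeting time, one rate exceeds $1$ and the others are below $3/4$, then one of the latter flows starts a long phase at that time.*

*Proof.* We treat in turn **1)** saturation, **2)** meeting times, **3)** the shape of a phase, and **4)** long phases.

**1)** Let $z=\sum_ka_k-1$. The total loss rate is $z$ a.e. on $\{Q=B\}$, and zero elsewhere. Hence
$$\dot z\ge \frac1{\max_km_k}-\frac{(1+z)z^+}2,$$
so $z$ eventually stays above a positive constant. Since $\dot Q\ge z$ on $\{Q<B\}$, the buffer fills and stays full. From then on, a queue below $b$ loses nothing.

**2)** No queue stays below $b$ forever. Otherwise $\dot a_k=d_k/m_k\ge0$ and $\int d_k\ge\int a_k-b\to\infty$. This forces $a_k\to\infty$ and then $Q_k\to\infty$. For $N=2$, (a) follows.

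Now assume (B). During an excursion of $Q_k$ below $b$, consider
$$E=Q_k-\tfrac12m_k\big((1-a_k)^+\big)^2.$$
Its derivative is $a_k(1-d_k)$ if $a_k<1$, and $a_k-d_k$ otherwise, so $E$ is nondecreasing. It is positive at the start of the excursion, by (B). So after a finite time no queue is ever empty.

Let $J(t)=\{k:Q_k(t)<b\}$. If $J(t)\neq\emptyset$, the queues outside $J(t)$ are not served near time $t$, so they cannot fall below $b$. Thus $J$ can only shrink until it is empty. Each member leaves in finite time, which proves (a).

**3)** For $N=2$ the owner is clearly unique. Under (B), suppose that $J(t)$ contains two flows $i,j$. Both have then been in $J$ since the phase began.

The function $\max(Q_i,Q_j)$ has a nonnegative derivative a.e. on that interval. Indeed, a queue attaining this maximum is either unserved or tied for shortest, and in the second case regularity gives it a rate of at least $1$. The maximum starts at $b$, so we have a contradiction.

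The owner has $l_k=0$, and $d_k=1$ whenever $Q_k>0$. Its queue can drop below $b$ only if $u<1$. Measuring time from the start of the phase, and as long as $Q_k>0$,
$$a_k=u+\frac t{m_k},\qquad q_k=-h(t),\qquad h(t)=xt-\frac{t^2}{2m_k}.\tag{7}$$
If $y=x$, as is always the case under (B), then (7) describes the whole phase, which lasts $\tau=2m_kx$.

Otherwise the queue empties when $a_k=v$ and stays empty until $a_k=1$. It then equals $m_k(a_k-1)^2/2$ until it reaches $b$. This proves (b).

**4)** Suppose that no late phase is long. For a.e. late $t$ with $a_j(t)<3/4$, regularity places $t$ in a phase. Its owner $k$ has $a_k>3/4$, so $k\ne j$.

If $d_j=0$, then $\dot a_j\le0$. If $d_j>0$, then $N=2$, $d_j<1/4$ and $l_j=a_j+a_k-1$. In this case $\dot a_j\le\frac1{4m}-\frac1{16}<0$ whenever $a_j>1/2$. So a rate that is below $3/4$ stays below $3/4$.

Let $S$ be the set of flows whose rates stay at least $3/4$.

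- If $|S|\ge2$, then by (3) the sum $\sum_{k\in S}(\ln a_k-Q_k/2)$ has derivative at most $\frac4{3m}+\frac12-\frac34<0$. But it is bounded below.
- If $|S|\le1$, then a.e. late time lies in a phase whose owner $k$ is in $S$. So $\dot a_k\ge3/(4m_k)$ a.e. But $a_k<2$ by (b).

Both cases are impossible, which proves (c).

For (d), take a right neighborhood of the meeting time, shorter than $m/4$, on which the inequalities persist. By regularity, phases cover almost all of it. Any phase starting in it is long and so lasts at least $m/4$. Hence there is exactly one such phase, and it starts at the meeting time. ∎

### 3.2 Two flows and any buffer size

**Theorem 3.2.** *Let $N=2$, $m\ge100$ and $B>0$. There is exactly one regular periodic solution, and every regular solution converges to it geometrically. It consists of one phase of each flow, with starting rates*
$$0<u_k\le\tfrac14e^{-\min(B,\,m/2)/4}.$$
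*Define $y_k,v_k$ from $u_k$ by (6), and put*
$$V_k=m_k(1+y_k-u_k),\qquad W_k=m_k\Big(\ln\frac1{v_k}-1+v_k\Big).$$
*The phase of flow $k$ lasts $V_k+W_k$. The throughputs, in the original units, are*
$$\overline X_1=C\,\frac{V_1+W_2}{V_1+W_1+V_2+W_2},\qquad \overline X_2=C-\overline X_1.\tag{8}$$

*Proof.* **1)** Take a late long phase with owner $k$, and let $p$ be the other flow. While $a_k\le1$, the excess rate $z=a_k+a_p-1$ satisfies $l_p=z\le a_p$. Hence $\dot z\le1/m-z^2/2$, and by comparison
$$z(t)\le\sqrt{2/m}+2/t.$$
The owner needs a time of at least $m/4$ to reach rate $1$. At that instant $a_p=z<1/4$ and $q_p=m_ky^2/2$. Flow $p$ is not served during the rest of the phase, so by (4) its final rate $u'$ satisfies
$$0<u'<\tfrac14e^{-m_ky^2/4}.\tag{9}$$
By Lemma 3.1(d), long phases alternate from then on without gaps.

**2)** Write $u'=\Psi_k(u,r)$, where $r$ is the starting rate of $p$. Appendix A shows that $\Psi_k$ is $10^{-3}$-Lipschitz in each variable on $[0,\frac14]\times[1,2]$.

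The value $r$ is the final rate $1+y$ of the previous owner, which is a $1$-Lipschitz function of that owner's starting rate. So the map sending two consecutive starting rates to the next two is a contraction of $[0,\frac14]^2$ in the maximum norm. Its fixed point gives the cycle. The bounds on $u_k$ follow from (9) and $x\ge3/4$.

**3)** The owner satisfies $\dot a_k=d_k/m_k$, so it receives a volume $V_k$ of service during its phase. The other flow is served only in the middle stage, where it receives
$$\int_v^1(1-a)\,\frac{m_k\,da}a=W_k.$$
The link is always busy, which gives the durations and (8). ∎

If $B\ge\max_km_k$, then $W_k=0$ and $V_k=2m_k(1-u_k)$. We recover (1) up to an exponentially small error. Smaller buffers give a different law.

**Corollary 3.3.** *Fix $R_1,R_2$, and let $C\to\infty$ with $B/\ln C\to\infty$ and $B/C^2\to0$. Then*
$$\frac{\overline X_1}C\longrightarrow\frac{R_2^2}{R_1^2+R_2^2}.$$

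*Proof.* We have $u_k\le e^{-B/4}=o(B/m_k)$, so $v_k\sim B/(2m_k)$. Hence $W_k\sim m_k\ln(C^2/B)$, whereas $V_k\le2m_k$. Substitute in (8). ∎

This is the allocation that [1] obtains for *Longest* Queue First. The range of $B$ includes buffers equal to a bandwidth-delay product.

## 4 Model extensions

### 4.1 Extension to $N$ flows

A *service order* is a sequence of flows $(k_n)$ with $k_{n+1}\ne k_n$. For a probability vector $f$, put
$$X_k(f)=C\,\frac{f_kR_k^2}{\sum_jf_jR_j^2}.$$

**Theorem 4.1.** *Assume (B) and $m\ge6$, and let $\eta=2/m$.*

*(i) Every regular solution is eventually a gapless succession of phases. Their owners form a service order, and their starting rates lie in $(0,\eta]$. If the flows own limiting fractions $f$ of the phases, every limit point of the average throughput of flow $k$ lies in*
$$\big[(1-\eta)X_k(f),\ X_k(f)/(1-\eta)\big].$$

*Assume in addition (W).*

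*(ii) Statement (i) holds with $\eta=\varepsilon$. From any initial state, any service order is eventually followed by some regular solution.*

*(iii) Each periodic service order containing all the flows is followed by exactly one regular periodic solution, and there are no other regular periodic solutions. Every regular solution that eventually follows this order converges to that cycle. The $\ell^1$ distance eventually shrinks by a factor $e^{-m/20}$ or better in each period.*

*In particular, under (B) and (W), there is one limit cycle for $N=2$ and there are infinitely many for $N\ge3$.*

*Proof.* We **1)** prove (i), **2)** find an absorbing set, **3)** prove contraction on it, and **4)** identify the cycles. Primes denote values at the end of a phase.

**1)** In a phase of flow $k$, every other flow $j$ is unserved and has $0\le q_j\le h$. By (4),
$$\frac1{a_j'}=\frac1{a_j}+I_j,\qquad I_j=\frac12\int_0^\tau e^{q_j/2}dt\in[\,m_kx,\ G_k(1)\,].\tag{10}$$
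After a long phase these rates are below $4/m\le2/3$, so Lemma 3.1(d) applies repeatedly. The bound improves to $3/m$ after the next phase, and to $2/m$ after all later ones.

The owner uses the whole link for a time between $2m_k(1-\eta)$ and $2m_k$. This gives (i).

**2)** At a meeting time, let $p$ be the previous owner and let $\sigma=\sum_{j\ne p}a_j$. Sort the flows other than $p$ by how recently they were served. They have been idle for at least $1,2,\dots,N-1$ phases. Eventually $x\ge0.98$ in every phase, so (10) and (W) give
$$\sigma\le\frac{1+\ln N}{0.98\,m}<\frac18 .$$

By Appendix B, we then have $a_p'\le1/G_k(1-\sigma)$. The rate of an idle flow does not increase, and it tends to zero if the flow is never served again. By (5), all rates other than $a_p$ are therefore eventually below $e^{-0.19m}/\sqrt m$ at meeting times.

Since $N\le e^{m/10}$, this gives $m\sigma\le1$. For such $\sigma$, (5) yields
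$$G_k(1-\sigma)\ge\frac1\varepsilon,\qquad \frac{m_k+1}{G_k(1-\sigma)}\le m\varepsilon.\tag{11}$$
For the second bound we used that $\sqrt s\,e^{-s(1-\sigma)^2/4}$ decreases for $s\ge100$.

Describe the state at a meeting time by $u_p=2-a_p$ and $u_j=a_j$ for $j\ne p$. Repeating the argument with (11), we find that $u$ eventually lies in $U=(0,\varepsilon]^N$. Since $mN\varepsilon\le1$, every phase maps $U$ into itself, whichever flow $k\ne p$ owns it. Together with Appendix C, this proves (ii).

**3)** Call the flows other than $p$ and $k$ *spectators*. A phase acts on $U$ by
$$u_k'=u_k,\qquad \frac1{u_p'}=\frac1{2-u_p}+I_p,\qquad \frac1{u_j'}=\frac1{u_j}+I_j\quad(j\text{ a spectator}).$$
Appendix B shows that this map is locally Lipschitz, and that for every $i$ and every spectator $j$,
$$\Big|\frac{\partial u_p'}{\partial u_i}\Big|\le m\varepsilon,\qquad\Big|\frac{\partial u_j'}{\partial u_j}\Big|\le1,\qquad\Big|\frac{\partial u_j'}{\partial u_i}\Big|\le2N(u_j-u_j')\quad(i\ne j).\tag{12}$$
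The last bound telescopes over an idle period, however long that period is.

Fix a service order and join two initial states in $U$ by a segment. Let $\delta(n)$ be the derivative, along the segment, of the state after $n$ phases. It exists a.e. Put $\Delta_n=\|\delta(n)\|_1$. The bounds (12) are continuous in $u$, so they apply along the images of the segment:
$$|\delta_p(n+1)|\le m\varepsilon\Delta_n,$$
$$|\delta_j(n+1)|\le|\delta_j(n)|+2N\big(u_j(n)-u_j(n+1)\big)\Delta_n\qquad(j\ne p).$$
Sum these from the last phase in which $j$ played the role of $p$. This gives
$$|\delta_j(n)|\le(m+2N)\,\varepsilon\max_{i<n}\Delta_i,$$
with an additional term $|\delta_j(0)|$ if there was no such phase.

By (W), $\kappa=N(m+2N)\varepsilon$ is at most $\frac12e^{-m/20}$. We have $\Delta_n\le\Delta_0+\kappa\max_{i<n}\Delta_i$, so $\Delta_n\le2\Delta_0$ for all $n$. Once every flow has played the role of $p$,
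$$\Delta_n\le2\kappa\Delta_0\le e^{-m/20}\Delta_0.$$
Integrating along the segment gives the same bound for distances.

**4)** Take an order of period $P$ that contains every flow. By step 3, its period map is a contraction. By (10), it maps $U$ into the compact set $[c,\varepsilon]^N$, where $1/c=1+P\max_kG_k(1)$. So it has a unique fixed point, which attracts $U$.

Conversely, a regular periodic solution has its meeting states in $U$ and follows a periodic order. This order contains every flow, since an unserved rate tends to zero. ∎

**Corollary 4.2.** *Assume (B) and (W). Then (1) holds within the factors $(1-\varepsilon)^{\pm1}$ if the next owner is the least recently served flow. The same is true almost surely if it is drawn uniformly among the other flows. The possible limiting fractions $f$ are exactly the probability vectors with $\max_kf_k\le1/2$.*

*Proof.* Both rules give $f_k=1/N$, the second by the ergodic theorem for finite Markov chains.

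The constraint $f_k\le1/2$ follows from $k_{n+1}\neq k_n$. The polytope it defines has as vertices the vectors with two entries equal to $1/2$, and each is realized by alternating two flows. To realize a convex combination, concatenate alternating blocks whose lengths in round $r$ are $r$ times the weights, rounded. ∎

### 4.2 Extension to rate-based tie breaking

At a meeting time, the flow with the smallest sending rate is the one whose queue would be shortest an instant later if nothing were served or dropped. We call *least rate first* the rule that makes this flow the next owner.

**Theorem 4.3.** *Let $N\ge3$. Assume (B), (W), and*
$$m_{k+1}\ge m_k+4\quad(1\le k<N),\qquad 40N^2m_N\,\varepsilon\le1.\tag{13}$$
*Under least rate first, every regular solution converges to a limit cycle whose service order repeats*
$$1,\pi_2,\ 1,\pi_3,\ \dots,\ 1,\pi_N$$
*for some permutation $\pi$ of $\{2,\dots,N\}$. Within the factors $(1-\varepsilon)^{\pm1}$, the throughputs are*
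$$\overline X_1=C\,\frac{(N-1)R_1^2}{(N-1)R_1^2+\sum_{j\ge2}R_j^2},\qquad \overline X_k=C\,\frac{R_k^2}{(N-1)R_1^2+\sum_{j\ge2}R_j^2}\quad(k\ge2).$$

For fixed $R_1<\dots<R_N$, both (W) and (13) hold once $C$ is large.

*Proof.* We **1)** reduce the rule to a comparison of scores, **2)** show that flow 1 takes every second phase, and **3)** show that the others rotate. All phases are taken late enough that $u\in U$.

**1)** Call $1/a_j$ the *score* of flow $j$, so that the highest score is served next. Put
$$g_k=G_k(1),\qquad \mu=2m_N,\qquad \theta=4Nm_N\varepsilon\le\frac1{10N}.$$
Then $g_{k+1}\ge e\,g_k$ and $2N\mu\le\theta g_1$. In particular, $(1+2\theta)g_k<(1-\theta)g_{k+1}$.

A spectator has $e^{q_j/2}\le e^{\varepsilon m_N}\le2$. Its score therefore grows by between $0.98m_1$ and $\mu$ in each phase. During phase $n$, the previous owner receives a new score $\Gamma_n=1/a_p+I_p$. By (15) in Appendix B,
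$$(1-\theta)g_{k_n}\le\Gamma_n\le(1+\theta)g_{k_n}.$$

Let $M_n$ be the highest spectator score at the end of phase $n$. If $\Gamma_n>M_n$, then $k_{n+1}=k_{n-1}$ and the spectators are unchanged. If $\Gamma_n<M_n$, the top spectator becomes the owner, and $\Gamma_n$ replaces its score among the spectators. Either may happen in case of equality. In all cases $M_{n+1}\le M_n+\mu$.

*Claim.* If at least $N-2$ of the phases $n-2N+1,\dots,n-1$ have an owner $\le c$, then $M_n\le(1+2\theta)g_c$.

To see this, count the spectators whose score at the end of phase $i$ exceeds $(1+\theta)g_c+(i-n+2N)\mu$, for $n-2N<i\le n$. This count is at most $N-2$ and never increases. If it is positive and $k_i\le c$, it drops at the next step. So it is zero for $i=n$, which proves the claim.

**2)** Let $\mathcal P(c)$ be the statement that $\min(k_n,k_{n+1})\le c$ for all large $n$. Clearly $\mathcal P(N)$ holds. We assume $\mathcal P(c)$ with $c\ge2$, and prove $\mathcal P(c-1)$.

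By the claim, eventually $M_n\le(1+2\theta)g_c$. Hence every flow is served infinitely often, and
$$k_n>c\ \Longrightarrow\ k_{n+1}=k_{n-1}.\tag{14}$$
After a late phase of flow $c$, let $n_0$ be the first phase with an owner smaller than $c$. By (14), $k_{n_0-1}=c$.

Suppose there is a first $n>n_0$ with $k_n\ge c$ and $k_{n+1}\ge c$. Then $k_{n-1}<c$, so $k_{n+1}\ne k_{n-1}$. It follows that $k_n=c$ and $M_n\ge\Gamma_n\ge(1-\theta)g_c$. There are two cases.

- If $n\ge n_0+2N$, the claim gives $M_n\le(1+2\theta)g_{c-1}$.
- Otherwise, let $n'\in(n_0,n]$ be the next phase of flow $c$. At its start, flow $c$ has the highest score, and this score is at most $(1+\theta)g_{c-1}+(n'-n_0-1)\mu$. So again $M_n\le(1+\theta)g_{c-1}+2N\mu\le(1+2\theta)g_{c-1}$.

Both contradict the lower bound on $M_n$. By induction $\mathcal P(1)$ holds, so flow 1 eventually owns every second phase.

**3)** The other flows now receive their new scores only in phases of flow 1, and each does so infinitely often. At the start of a late phase of flow 1, the spectator scores therefore lie in $[(1-\theta)g_1,(1+2\theta)g_1]$. Their rates lie in a fixed interval of length at most $3\theta/g_1$. The rate of flow 1 is at most $1/((1-\theta)g_2)\le0.39/g_1$.

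The integral $I_p$ depends only on these rates, and it is $(m_1+1)g_1$-Lipschitz in each of them by (15). So any two such new scores differ by at most
$$(m_1+1)(3N\theta+0.39)+\tfrac12<m_1 .$$
A score gains at least $1.96m_1$ before the next one is created. Thus each new score is the lowest among flows $2,\dots,N$.

Spectators do not overtake each other. If $u_i<u_j$, Appendix B gives $0\le q_j-q_i\le(u_j-u_i)t$. Since $m_N\varepsilon<1$,
$$I_j-I_i\le m_N^2(u_j-u_i)<\frac1{u_i}-\frac1{u_j}.$$
Flows $2,\dots,N$ are therefore served cyclically. Theorem 4.1 concludes the proof, with $f_1=\frac12$ and $f_k=\frac1{2(N-1)}$ for $k\ge2$. ∎

## 5 Numerical results

We evaluate the formulas for a 10 Mbps link with 1500-byte packets. These are model values, not simulations.

For two flows with RTTs of 20 ms and 50 ms, (8) gives the following shares. Formula (1) gives 13.8% for every $B$.

| $B$ (packets) | 100 | 300 | 1000 | $\ge1737$ |
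|---|---|---|---|---|
| Share of the 20 ms flow | 67.3% | 56.2% | 29.1% | 13.8% |

Next take ten flows with RTTs of $20,21,\dots,29$ ms and $B\ge2921$. Conditions (B), (W) and (13) hold, and $\varepsilon<10^{-31}$.

| Tie breaking | 20 ms flow | 29 ms flow |
|---|---|---|
| Round robin, formula (1) | 6.6% | 13.8% |
| Least rate first | 38.8% | 9.1% |
| Fixed priority to small RTTs | 47.6% | 0 |

## 6 Discussion and conclusions

The squared-RTT law of [1] is accurate when the buffer satisfies (B) and all flows take turns equally often. With two flows, a smaller buffer can reverse the bias. With more flows, the SQF rule alone does not determine the allocation, and ties can starve all but two of them.

These results concern the fluid model. The reversal comes from the factor $d_k$ in (2), which slows the growth of a flow whose queue is empty, and we do not claim it for packet-level TCP. For RTTs of 20 ms and 50 ms, the simulation in [1, Table 3] gives the 20 ms flow a share of 29%. If that run used the 100-packet memory of [1, Sec. 4], then the model with nonnegative queues does not reproduce it.

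We have not treated $N\ge3$ without (B), delayed loss feedback, or queue-dependent RTTs. Convergence to a cycle is proved only under (W).

## Appendix A. Auxiliary result 1

**Proposition A.1.** *For $N=2$ and $m\ge100$, the map $\Psi_k$ is $10^{-3}$-Lipschitz in each variable on $[0,\frac14]\times[1,2]$.*

*Proof.* The map is continuous across the boundary between the cases $y=x$ and $y<x$. It suffices to bound both partial derivatives in each case by $12m_ke^{-m_kx^2/4}$, which is below $10^{-3}$ for $x\ge3/4$.

If $y=x$, then (4) gives $1/u'=1/r+G_k(x)$. Since $G_k'=m_kxG_k/2+m_k\le m_kG_k$, both derivatives are at most $m_k/G_k(x)$ in absolute value. Now apply (5).

If $y<x$, use $a=a_k\in[u,1]$ as the independent variable. Put $\varphi=(1-a+z)z/2$. Then
$$\frac{dz}{da}=F:=1+\frac{m_k}{d_k}\Big(\frac{1-d_k}{m_p}-\varphi\Big),\qquad z(u)=r+u-1,$$
where $d_k=1$ for $a<v$ and $d_k=a$ for $a>v$. Since $\dot z\le 1/m-z^2/2$, we have $0\le z\le5/4$, and so $0\le\varphi\le1.41$.

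Let $\Pi(s)=\exp\int_s^1\partial_zF\,da$. From $\partial_zF\le-m_k(1-a)/(2d_k)$ and $\frac{1-a}a=(1-a)+\frac{(1-a)^2}a$, we get
$$\Pi(u)\le e^{-m_kx^2/4},$$
$$\Pi(v)\le e^{-m_k(1-v)^2/4}\exp\Big(-\int_v^1\big(\tfrac1a-2\big)da\Big)\le e^2\,v\,e^{B/4}e^{-m_kx^2/4}.$$

At the switching point, $F(v^-)-F(v^+)=m_k\frac{1-v}v\big(\varphi(v)-\frac1{m_p}\big)$. Also $dv/du=x/(1-v)$. Therefore
$$\frac{\partial z(1)}{\partial r}=\Pi(u),\qquad\frac{\partial z(1)}{\partial u}=m_k\varphi(u)\Pi(u)+m_kx\Big(\varphi(v)-\frac1{m_p}\Big)\frac{\Pi(v)}v .$$

In the last stage, (4) gives $1/u'=e^{B/4}/z(1)+G_k(y)/2$, where $y$ does not depend on $u$ or $r$. Thus $|du'/dz(1)|\le e^{-B/4}$. The bound follows because $1.41(1+e^2)<12$. ∎

## Appendix B. Auxiliary result 2

**Proposition B.1.** *Assume (B) and (W). Consider a phase of flow $k$ that starts with $a_p>1$ and $a_j=u_j$ for $j\ne p$, where $\sigma=\sum_{j\ne p}u_j\le1/8$. Define $\lambda(t)$ by*
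$$\lambda+\sum_{j\ne p,k}\min(u_jt,\lambda)=h(t).$$
*The phase is uniquely given by $q_p=\lambda$ and $q_j=\min(u_jt,\lambda)$ for spectators $j$. Moreover $I_p\ge G_k(1-\sigma)$. On $U$, the bounds (12) hold, and*
$$I_p\le G_k(1)=I_p\big|_{u=0},\qquad |\partial I_p/\partial u_i|\le(m_k+1)I_p .\tag{15}$$

*Proof.* **1) Shape of the phase.** Spectator rates do not increase, so $q_j\le u_jt$. For $0<t\le\tau/2$,
$$q_p\ge h-\sigma t\ge 5t/16>u_jt.$$
So only $p$ loses packets in the first half of the phase, and $q_j=u_jt$ there.

In the second half, $\dot h\le0$. At a.e. time the longest queues have a common derivative, while the other idle queues grow. Hence the maximum does not increase, and a queue that reaches it stays at it. This gives the formulas.

Conversely, the formulas define a solution. In the first half $l_p=z>0$. In the second half, the longest queues have $l_j=a_j-\dot\lambda\ge0$.

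Finally, $q_p\ge(1-\sigma)t-t^2/(2m_k)$, which gives $I_p\ge G_k(1-\sigma)$.

**2) Dependence on the state.** The queues do not depend on $u_p$. Raising any other $u_i$ by $\delta$ lowers $\lambda$ by an amount in $[0,\delta t]$. So each $q_j(t)$ is $t$-Lipschitz in $u_i$. A spectator's $q_j$ is nondecreasing in $u_j$, because the other idle queues do not increase and the sum is fixed.

The integrals $I_j$ are therefore Lipschitz, and a.e.
$$\frac{\partial I_j}{\partial u_i}=\frac14\int_0^\tau e^{q_j/2}\frac{\partial q_j}{\partial u_i}\,dt-m_k\mathbf 1_{\{i=k\}}.\tag{16}$$

For $j=p$, this is at most $m_kI_p+m_k\le(m_k+1)I_p$ in absolute value, which gives (15). By (11), for $i\ne p$,
$$|\partial u_p'/\partial u_i|\le(m_k+1)/I_p\le m\varepsilon.$$
Also $|\partial u_p'/\partial u_p|\le\varepsilon^2$.

**3) Spectators.** Spectator $j$ reaches the level $\lambda$ at the time $t_j$ given by
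$$\tau-t_j=2m_k\Big(u_j+\sum_{i\ne p,k}\min(u_i,u_j)\Big)\le2m_kNu_j .$$
So $t_j\ge1.98m_k$. The maximum of $q_j$ is $H=u_jt_j$. Jensen's inequality on $[0,t_j]$ gives $I_j\ge0.99\,m_ke^{H/4}$.

For $i\ne j$, the integrand in (16) vanishes before $t_j$. Hence
$$|\partial I_j/\partial u_i|\le m_k^2Nu_je^{H/2}+m_k\le1.03\,Nu_jI_j^2+1.02\,I_j .$$
Multiply by $(u_j')^2$, and use $u_j'I_j=1-u_j'/u_j\in(0,1)$. The result is at most $(1.03N+1.02)(u_j-u_j')\le2N(u_j-u_j')$.

For $i=j$, we have $0\le\partial I_j/\partial u_j\le m_k^2e^{H/2}/2\le I_j^2$. Thus
$$\frac{\partial u_j'}{\partial u_j}=\Big(\frac{u_j'}{u_j}\Big)^2-(u_j')^2\,\frac{\partial I_j}{\partial u_j}$$
is a difference of two numbers in $[0,1]$. This proves (12). ∎

## Appendix C. Existence of regular solutions

Assume (W), and $N=2$ or (B). We use Haddad's viability theorem [7]. Let $K\subset\mathbb R^n$ be closed, and let $\mathcal F$ be upper semicontinuous on $K$ with nonempty compact convex values. If $\mathcal F(\xi)$ meets the contingent cone of $K$ at every $\xi\in K$, then $\dot\xi\in\mathcal F(\xi)$ has a local solution in $K$ from every point of $K$.

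Take $K=\{a_k\ge0,\ Q_k\ge0,\ Q\le B\}$. Let $\mathcal F$ consist of the velocities (2), with the additive term replaced by $d_k/m_k$, for all $(d,l)$ that obey the rules of Sec. 2.3 and $\sum l_k\le\sum a_k$. This map is locally bounded and has convex values and a closed graph.

To obtain a tangent velocity, serve the empty queues at their input rates, scaled down if these exceed the capacity. Give the rest to a shortest nonempty queue, if there is one. If $Q=B$, drop $z^+$ from a longest queue. Solutions are global because $\dot a_k\le1/m_k$, and positive rates stay positive.

This inclusion differs from the model only on $\{Q=0\}$. If the buffer empties while $z<0$, follow the explicit empty-buffer solution of (2) until $z=0$. Once $z\ge0$, the inclusion keeps $z>0$ at all later times, so $\{Q=0\}$ has measure zero. We thus obtain a solution of the model from any state. It reaches a meeting time with $z>0$, since steps 1 and 2 of Lemma 3.1 do not use regularity.

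Now hold the queues equal for a finite time. Set $d_1=\min(a_1,1)$, share the remaining capacity in proportion to the other rates, and set $l_j=a_j-d_j\ge0$. The rate $a_1$ passes $1$ and stays above it. The other rates then obey $\dot a_j=-a_j^2/2$ and fall below $\varepsilon$. From there, the phases of Sec. 3.2 or Appendix B can be concatenated, and any prescribed service order can be followed after at most one further phase. The resulting solution is regular. ∎
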